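\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\DX}{\mathbf D_{\mathcal X}}
\newcommand{\DY}{\mathbf D_{\mathcal Y}}
\newcommand{\cL}{\mathcal L}

\title{A Short Proof of the Gap Bound for\\ Misspecified Saddle Point Problems via Subgradient Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider convex-concave saddle point problems whose coupling function contains a parameter that is estimated while the problem is being solved. Ahmadi and Yazdandoost Hamedani proved a duality gap bound for their Learning-aware accelerated primal-dual (APD) method, from which an $\mathcal O(\log K/K)$ rate follows. We give a short, self-contained proof of this bound with the same constants. It uses neither a potential function nor the three-point proximal lemma. Instead, we attach to each iterate an approximate subgradient of the Bregman distance from the starting point, and we add the subgradient inequalities along a chain that passes through the iterates and ends at the comparison point. The same argument gives the bounds for the Naive APD method and for multiple learning solutions.
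\end{abstract}

\section{Introduction}

Saddle point (SP) models often contain a parameter, such as a covariance matrix, that is known only as the solution of an estimation problem. Let $\mathcal X,\mathcal Y,\Theta$ be finite-dimensional normed spaces. The misspecified SP problem of \cite{AH} is
\begin{equation}\label{eq:sp}
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \cL(x,y;\theta^*)\triangleq f(x)+\Phi(x,y;\theta^*)-h(y),
\end{equation}
where $\theta^*\in\Theta$ is unknown and a separate learning procedure supplies one estimate $\theta_k$ per iteration. The main theorem of that paper \cite[Theorem~3.6]{AH} bounds the duality gap of the Learning-aware APD method by three terms: the initial distance, the learning errors $\|\theta_{k+1}-\theta^*\|$, and the squared drifts $\|\theta_{k+1}-\theta_k\|^2$. Our purpose is to prove this theorem more simply.

\subsection{Literature Review}

\paragraph{Misspecified Problems.}
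Simultaneous learning and optimization was studied for convex programs and variational inequalities in \cite{AS,JS}. Regarding the estimates as a sequence of changing objectives, as we do, is the viewpoint of \cite{HK}. The SP setting is due to \cite{AH}, and \cite{Dey} treats variational inequalities with misspecified nonlinear constraints.

\paragraph{Primal-dual and Optimistic Methods.}
The closest earlier argument is the proof in \cite{AH}, which adapts the analysis of APD in \cite{HA}. It tracks a potential made of distances to the comparison point, a momentum cross term of indefinite sign, and squared gradient differences that compensate for the cross term. Such cross terms also appear in \cite{MT,JM,Dey}, and the recent work \cite{AW} derives its gap bound from \cite{HA}. For bilinear couplings in Euclidean spaces, Lu and Yang \cite{LY} obtain a very short proof through a change of norm. Their argument does not cover a nonlinear coupling that changes between iterations.

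\paragraph{Dual Averaging and Online Learning.}
We borrow three known ideas. Accumulating linearizations in one dual vector comes from dual averaging \cite{Nes}; an inequality of the shape \eqref{eq:A} below, with exact subgradients, is the basis of \cite{JKM}. Adding subgradient inequalities along a chain is the classical proof that subdifferentials are cyclically monotone \cite[Section~24]{Roc}. Choosing a fictitious last round to suit the analysis is familiar from optimistic online learning \cite{JGS,Ora}. No result from these works is needed in our proofs.

\subsection{Contributions}

The algorithms and the bounds are those of \cite{AH}; our contribution is the proof. Let $\Delta$ be the weighted Bregman distance from the starting point, and let $u_k$ be its gradient at the $k$th iterate plus the weighted momentum. We use two facts: the increment $u_{k+1}-u_k$ bounds the gap of iteration $k$, and $u_k$ is an approximate subgradient of $\Delta$. One exchange of summations combines them.
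\begin{itemize}
\item Lemma~\ref{lem:chain} and the few lines proving Theorem~\ref{thm:main} form a complete proof of \cite[Theorem~3.6]{AH}, for general Bregman distances, unbounded domains and variable step-sizes. Table~\ref{tab} lists the steps that are removed.
\item The same lemma yields the other two theorems of \cite{AH}, each of which has its own potential function argument there.
\item We state explicitly a sign condition on the parameters that the proof in \cite{AH} uses implicitly. An example shows that the bound is false without it.
\end{itemize}

\begin{table}[h]
\centering\small
\caption{Ingredients of the two proofs of the main theorem.}\label{tab}
\begin{tabular}{lll}
\toprule
Ingredient & Proof in \cite{AH}, following \cite{HA} & This paper\\
\midrule
Three-point proximal lemma & cited and applied twice & not used\\
Potentials & two sequences of five terms each & none\\
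Cross term at the last iterate & estimated separately & one more link of the chain\\
Splitting of the momentum & carried through the potentials & used once, after summing\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

This section fixes the notation and recalls the method and hypotheses of \cite{AH}. We write $z=(x,y)$ and $Z\triangleq\mathbf{dom}\,f\times\mathbf{dom}\,h$. All norms and dual norms are denoted by $\|\cdot\|$. We set $0/0=0$ and $c/0=+\infty$ for $c>0$.

\subsection{Assumptions and Definitions}

\begin{definition}
Let $\varphi_{\mathcal X}$ be $1$-strongly convex and differentiable on an open set containing $\mathbf{dom}\,f$. Its Bregman distance is
\[
\DX(x,x')\triangleq\varphi_{\mathcal X}(x)-\varphi_{\mathcal X}(x')-\langle\nabla\varphi_{\mathcal X}(x'),x-x'\rangle\ \ge\ \tfrac12\|x-x'\|^2 .
\]
The distance $\DY$ on $\mathbf{dom}\,h$ is defined likewise.
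\end{definition}

\begin{assumption}\label{as:smooth}
The functions $f,h$ are proper, closed and convex. For each $\theta$, the function $\Phi(\cdot,\cdot;\theta)$ is continuously differentiable and convex-concave on $Z$. On $Z\times\Theta$,
\begin{align*}
\|\nabla_x\Phi(x,y;\theta)-\nabla_x\Phi(x',y;\theta')\|&\le L_{xx}\|x-x'\|+L_{x\theta}\|\theta-\theta'\|,\\
\|\nabla_y\Phi(x,y;\theta)-\nabla_y\Phi(x',y';\theta')\|&\le L_{yx}\|x-x'\|+L_{yy}\|y-y'\|+L_{y\theta}\|\theta-\theta'\|.
\end{align*}
\end{assumption}

\begin{assumption}\label{as:theta}
For each $z\in Z$, the function $\Phi(z;\cdot)$ is $L_\theta$-Lipschitz.
\end{assumption}

\begin{definition}[Learning-aware APD]
Let $\{\theta_k\}_{k\ge0}\subset\Theta$ be arbitrary and put $\Phi_k\triangleq\Phi(\cdot,\cdot;\theta_k)$. Given $z_0\in Z$ and positive parameters $\tau_k,\sigma_k,\eta_k$, the iterates are
\begin{equation}\label{eq:alg}
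\begin{aligned}
y_{k+1}&=\argmin_y\ h(y)-\langle s_k,y\rangle+\tfrac1{\sigma_k}\DY(y,y_k),
&\quad s_k&\triangleq g_k+\eta_kq_k,\\
x_{k+1}&=\argmin_x\ f(x)+\langle a_k,x\rangle+\tfrac1{\tau_k}\DX(x,x_k),
&a_k&\triangleq\nabla_x\Phi_{k+1}(x_k,y_{k+1}),
\end{aligned}
\end{equation}
where $g_k\triangleq\nabla_y\Phi_k(z_k)$, $q_0\triangleq0$ and $q_{k+1}\triangleq g_{k+1}-g_k$.
\end{definition}

\begin{definition}
For positive weights $t_k$, let $T_K\triangleq\sum_{k=0}^{K-1}t_k$ and $\bar z_K\triangleq T_K^{-1}\sum_{k=0}^{K-1}t_kz_{k+1}$. The gap over a set $\bar Z\subseteq Z$ and the distance from the starting point are
\[
\mathcal G_{\bar Z}(\bar z_K)\triangleq\sup_{z\in\bar Z}\big\{\cL(\bar x_K,y;\theta^*)-\cL(x,\bar y_K;\theta^*)\big\},
\qquad
\Delta(z)\triangleq\tfrac1{\tau_0}\DX(x,x_0)+\tfrac1{\sigma_0}\DY(y,y_0).
\]
\end{definition}

The step-size test involves parameters $\alpha_k>0$ and $\beta_k\ge0$, their sum $\kappa_k\triangleq\alpha_k+\beta_k$, and the quantities
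\begin{align*}
\Lambda_k&\triangleq\Phi_{k+1}(z_{k+1})-\Phi_{k+1}(x_k,y_{k+1})-\langle a_k,x_{k+1}-x_k\rangle,
&p^x_k&\triangleq g_{k+1}-\nabla_y\Phi_{k+1}(x_k,y_{k+1}),\\
B_k(z)&\triangleq\tfrac1{\tau_k}\DX(x,x_k)+\big(\tfrac1{\sigma_k}-\eta_k\kappa_k\big)\DY(y,y_k),
&p^y_k&\triangleq\nabla_y\Phi_k(x_k,y_{k+1})-g_k .
\end{align*}

\begin{assumption}[step-size condition]\label{as:step}\leavevmode
\begin{itemize}
\item[(i)] $t_0=1$, $t_{k+1}\eta_{k+1}=t_k$, and the ratios $t_k/\tau_k$ and $t_k/\sigma_k$ are nonincreasing.
\item[(ii)] $\sigma_k\eta_k\kappa_k\le1$, and hence $B_k\ge0$ on $Z$, for $k\ge1$.
\item[(iii)] $\displaystyle\Lambda_k+\frac{\|p_k^x\|^2}{2\alpha_{k+1}}+\frac{\|p_k^y\|^2}{\beta_{k+1}}\le B_k(z_{k+1})$ for $k\ge0$.
\end{itemize}
\end{assumption}

The next two remarks check that this covers both step-size conditions of \cite{AH}.

\begin{remark}[Condition I and backtracking]\label{rem:I}
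Condition~I of \cite{AH} consists of (i) and a test $E_k\le0$. That test is (iii) with $\Lambda_k$ replaced by $\langle\nabla_x\Phi_{k+1}(z_{k+1})-a_k,x_{k+1}-x_k\rangle$. This quantity is at least $\Lambda_k$ by convexity, so the test implies (iii). (Testing with $\Lambda_k$ itself goes back to \cite{HA}.) Algorithm~3 of \cite{AH} starts $\tau_k$ at $\tau_{k-1}$, with $\tau_{-1}=\bar\tau$, and multiplies it by $\rho\in(0,1)$ until the test holds, using
\[
\sigma_k=\gamma\tau_k,\qquad \eta_k=\sigma_{k-1}/\sigma_k,\qquad
(\alpha_k,\beta_k)=(c_\alpha,c_\beta)/\sigma_{k-1},\qquad t_k=\sigma_k/\sigma_0 .
\]
Thus (i) holds with \emph{constant} ratios, and (ii) says that $c_\alpha+c_\beta\le1$, as required in \cite[Lemma~3.5]{AH}. This requirement is not repeated in the statement of \cite[Theorem~3.6]{AH}, but the last step of its proof relies on it. Appendix~\ref{app:ex} shows that it cannot be omitted.
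\end{remark}

\begin{remark}[Condition II]\label{rem:II}
Condition~II of \cite{AH}, which is used there with weights as in (i), requires
\begin{equation}\label{eq:II}
\frac1{\tau_k}\ge L_{xx}+\frac{L_{yx}^2}{\alpha_{k+1}},\qquad
\frac1{\sigma_k}\ge\eta_k\kappa_k+\frac{2L_{yy}^2}{\beta_{k+1}}.
\end{equation}
This gives (ii). It also gives (iii), because any two points $z_k,z_{k+1}\in Z$ satisfy
\[
\Lambda_k\le L_{xx}\DX(x_{k+1},x_k),\quad
\|p^x_k\|^2\le2L_{yx}^2\DX(x_{k+1},x_k),\quad
\|p_k^y\|^2\le2L_{yy}^2\DY(y_{k+1},y_k).
\]
\end{remark}

\section{Proposed Analysis}

We first prove the main theorem and its rate, and then turn to the Naive method.

\subsection{Learning-aware Accelerated Primal-dual Method}

Define the gap of iteration $k$, measured with the current coupling, and its residual by
\begin{align*}
G_k(z)&\triangleq f(x_{k+1})+h(y_{k+1})-f(x)-h(y)+\Phi_{k+1}(x_{k+1},y)-\Phi_{k+1}(x,y_{k+1}),\\
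\delta_k&\triangleq\Lambda_k+\frac{\|q_{k+1}\|^2}{2\kappa_{k+1}}-B_k(z_{k+1}).
\end{align*}
The following lemma needs no Lipschitz condition.

\begin{lemma}\label{lem:chain}
Let $\{z_k\}$ be generated by \eqref{eq:alg} for any sequence of differentiable convex-concave functions $\Phi_k$, and let Assumption~\ref{as:step}(i)--(ii) hold. Then for all $z\in Z$ and $K\ge1$,
\[
\sum_{k=0}^{K-1}t_kG_k(z)\le\Delta(z)+\sum_{k=0}^{K-1}t_k\delta_k .
\]
\end{lemma}

\begin{proof}
Suppose first that the ratios in (i) are constant, as they always are in Algorithm~3 of \cite{AH}. Then $\mathbf D_k\triangleq\frac{t_k}{\tau_k}\DX+\frac{t_k}{\sigma_k}\DY$ is the Bregman distance of $\Delta$ for every $k$. Put
\[
u_k\triangleq\nabla\Delta(z_k)+(0,\,t_k\eta_kq_k),\qquad\text{so that } u_0=0 .
\]

\emph{The increments of $u_k$ bound the gap.} The first-order optimality conditions of \eqref{eq:alg} and the gradient inequalities for $\Phi_{k+1}$ give, respectively,
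\begin{align*}
t_k\big[f(x_{k+1})+h(y_{k+1})-f(x)-h(y)\big]&\le\big\langle\nabla\Delta(z_{k+1})-\nabla\Delta(z_k)+t_k(a_k,-s_k),\,z-z_{k+1}\big\rangle,\\
t_k\big[\Phi_{k+1}(x_{k+1},y)-\Phi_{k+1}(x,y_{k+1})\big]&\le t_k\Lambda_k+\big\langle t_k(-a_k,g_{k+1}),\,z-z_{k+1}\big\rangle .
\end{align*}
Since $t_k(g_{k+1}-s_k)=t_{k+1}\eta_{k+1}q_{k+1}-t_k\eta_kq_k$, their sum is
\begin{equation}\label{eq:A}
t_k\big(G_k(z)-\Lambda_k\big)\le\langle u_{k+1}-u_k,\,z-z_{k+1}\rangle .
\end{equation}

\emph{Each $u_k$ is an approximate subgradient of $\Delta$.} For $z'\in Z$, we have $\langle\nabla\Delta(z_k),z'-z_k\rangle=\Delta(z')-\Delta(z_k)-\mathbf D_k(z',z_k)$ by definition. Young's inequality gives $\langle q_k,y'-y_k\rangle\le\|q_k\|^2/(2\kappa_k)+\kappa_k\DY(y',y_k)$. Hence
\begin{equation}\label{eq:B}
\langle u_k,z'-z_k\rangle\le\Delta(z')-\Delta(z_k)+t_k\eta_k\frac{\|q_k\|^2}{2\kappa_k}-t_kB_k(z').
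\end{equation}

\emph{Summation along the chain $z_0,\dots,z_K,z$.} The iterate $z_{K+1}$ does not occur in the claim, so we redefine $z_{K+1}\triangleq z$. Sum \eqref{eq:A}, write $z-z_{k+1}=\sum_{j=k+1}^K(z_{j+1}-z_j)$, exchange the two sums, and apply \eqref{eq:B} to each link:
\begin{align*}
\sum_{k=0}^{K-1}t_k\big(G_k(z)-\Lambda_k\big)
&\le\sum_{j=0}^{K}\langle u_j,z_{j+1}-z_j\rangle\\
&\le\Delta(z)+\sum_{k=0}^{K-1}t_k\Big(\frac{\|q_{k+1}\|^2}{2\kappa_{k+1}}-B_k(z_{k+1})\Big).
\end{align*}
The second line uses $\Delta(z_0)=0$, $q_0=0$, $t_{k+1}\eta_{k+1}=t_k$ and $B_K\ge0$. This is the claim.

If the ratios are only nonincreasing, let $\Delta_0\triangleq\Delta$ and $\Delta_k\triangleq\Delta_{k-1}-(\mathbf D_{k-1}-\mathbf D_k)(\cdot,z_k)$. Then $\Delta_k$ has Bregman distance $\mathbf D_k$, lies below $\Delta_{k-1}$, and has the same value and gradient as $\Delta_{k-1}$ at $z_k$. Use $\Delta_k$ in place of $\Delta$ in $u_k$ and in \eqref{eq:B}. Inequality \eqref{eq:A} is unchanged, and the differences $\Delta_j(z_{j+1})-\Delta_j(z_j)$ add up to $\Delta_K(z)\le\Delta(z)$.
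\end{proof}

The main theorem of \cite{AH} now follows from one estimate of $\delta_k$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:step} hold, and let $\{z_k\}$ be generated by \eqref{eq:alg}. For every nonempty $\bar Z\subseteq Z$ and every $K\ge1$,
\begin{equation}\label{eq:main}
\mathcal G_{\bar Z}(\bar z_K)\le\frac1{T_K}\sup_{z\in\bar Z}\Delta(z)
+\frac{2L_\theta}{T_K}\sum_{k=0}^{K-1}t_k\|\theta_{k+1}-\theta^*\|
+\frac{L_{y\theta}^2}{T_K}\sum_{k=0}^{K-1}\frac{t_k}{\beta_{k+1}}\|\theta_{k+1}-\theta_k\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
The vector $q_{k+1}-p^x_k-p^y_k=\nabla_y(\Phi_{k+1}-\Phi_k)(x_k,y_{k+1})$ has norm at most $d_k\triangleq L_{y\theta}\|\theta_{k+1}-\theta_k\|$. By the Cauchy--Schwarz inequality,
\[
\frac{\|q_{k+1}\|^2}{2\kappa_{k+1}}
\le\frac{(\|p_k^x\|+\|p_k^y\|+d_k)^2}{2\alpha_{k+1}+\beta_{k+1}+\beta_{k+1}}
\le\frac{\|p_k^x\|^2}{2\alpha_{k+1}}+\frac{\|p_k^y\|^2}{\beta_{k+1}}+\frac{d_k^2}{\beta_{k+1}},
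\]
so Assumption~\ref{as:step}(iii) gives $\delta_k\le d_k^2/\beta_{k+1}$. By Jensen's inequality and Assumption~\ref{as:theta},
\[
T_K\big[\cL(\bar x_K,y;\theta^*)-\cL(x,\bar y_K;\theta^*)\big]
\le\sum_{k=0}^{K-1}t_k\big(G_k(z)+2L_\theta\|\theta_{k+1}-\theta^*\|\big).
\]
Apply Lemma~\ref{lem:chain} and take the supremum over $z\in\bar Z$.
\end{proof}

As in \cite[Corollary~3.7]{AH}, a rate follows once the learning error is $\mathcal O(1/k)$.

\begin{corollary}
Let Assumptions~\ref{as:smooth} and~\ref{as:theta} hold, and let $\|\theta_k-\theta^*\|\le C/(k+1)$ for $k\ge0$. Use the backtracking rule of Remark~\ref{rem:I} with $c_\alpha,c_\beta>0$ and $c_\alpha+c_\beta\le1$, the last inequality being strict if $L_{yy}>0$. Then every line search terminates, $\underline t\triangleq\inf_kt_k>0$, and
\[
\mathcal G_{\bar Z}(\bar z_K)\le\frac1{\underline tK}\Big(\sup_{z\in\bar Z}\Delta(z)+2L_\theta C\log(K+1)+\frac{2\pi^2\sigma_0L_{y\theta}^2C^2}{3c_\beta}\Big).
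\]
\end{corollary}

\begin{proof}
The inner product in the test $E_k\le0$ is at most $2L_{xx}\DX(x_{k+1},x_k)$. By the estimates in Remark~\ref{rem:II}, a trial step $\tau$ is therefore accepted whenever
\[
2L_{xx}\tau+\gamma L_{yx}^2\tau^2/c_\alpha\le1
\quad\text{and}\quad
2\gamma^2L_{yy}^2\tau^2/c_\beta\le1-c_\alpha-c_\beta .
\]
Both inequalities hold on an interval $(0,\hat\tau]$ independent of $k$. Thus $\min\{1,\rho\hat\tau/\bar\tau\}\le t_k\le1$ and $t_k/\beta_{k+1}\le\sigma_0/c_\beta$. Insert these bounds and $\|\theta_{k+1}-\theta_k\|\le2C/(k+1)$ into \eqref{eq:main}.
\end{proof}

\subsection{Naive Approach}

The Naive method \cite[Algorithm~1]{AH} evaluates every gradient of iteration $k$ at $\theta_k$. With constant step-sizes and $\eta_k=t_k=1$, it is \eqref{eq:alg} with $s_k$ replaced by $2\nabla_y\Phi(z_k;\theta_k)-\nabla_y\Phi(z_{k-1};\theta_k)$, where $z_{-1}=z_0$, and with $a_k$ replaced by $\nabla_x\Phi(x_k,y_{k+1};\theta_k)$. The following statement gives \cite[Theorem~3.1]{AH}.

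\begin{theorem}\label{thm:naive}
Under Assumption~\ref{as:smooth} and \eqref{eq:II}, the Naive method satisfies, for every nonempty $\bar Z\subseteq Z$ and every $K\ge1$,
\[
\mathcal G_{\bar Z}(\bar z_K)\le\frac1K\sup_{z\in\bar Z}\Big\{\Delta(z)+\sum_{k=0}^{K-1}\|\theta_k-\theta^*\|\big(L_{x\theta}\|x_{k+1}-x\|+3L_{y\theta}\|y_{k+1}-y\|\big)\Big\}.
\]
\end{theorem}

\begin{proof}
Define $a_k,s_k,q_k,G_k,\delta_k$ along the Naive iterates using $\Phi_k\equiv\Phi(\cdot,\cdot;\theta^*)$. The vectors used by the method differ from $a_k$ and $s_k$ by at most $L_{x\theta}\|\theta_k-\theta^*\|$ and $3L_{y\theta}\|\theta_k-\theta^*\|$ in norm. Hence \eqref{eq:A} holds with the $k$th summand above added to its right-hand side. The rest of the proof of Lemma~\ref{lem:chain} does not use the update rule. Remark~\ref{rem:II} and the Cauchy--Schwarz estimate above, now with $d_k=0$, give $\delta_k\le0$. Jensen's inequality completes the proof.
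\end{proof}

\section{Multiple Learning Solutions}

Suppose the learning problem is $\ell^*=\min_{\theta\in\Xi}\ell(\theta)$, where $\ell$ is convex and differentiable and $\Xi$ is closed and convex. Suppose also that $\Phi=F_1(x,\theta)+F_2(x,y)$ with $F_1,F_2$ differentiable and convex-concave. The relaxed pessimistic model of \cite[Section~4]{AH} has primal variable $(x,w)$ with $w\ge0$, dual variable $(y,\theta)$ with $\theta\in\Xi$, and coupling
\[
\Psi(x,w,y,\theta;\ell^*)\triangleq F_1(x,\theta)+F_2(x,y)-w\big(\ell(\theta)-\ell^*-\epsilon\big).
\]
The unknown parameter is now $\ell^*$. On each of the two product spaces we add the squared norms and the Bregman distances of the factors. We then define $Z$, $\Delta$, $\Lambda_k$, $B_k$ and the gap as before.

Algorithm~4 of \cite{AH} is \eqref{eq:alg} with $\Phi_k=\Psi(\cdot\,;\ell_k)$, where the estimates satisfy $\ell_k\ge\ell^*$ for $k\ge1$. Split the increment of each of $\nabla_yF_2$, $\nabla_\theta F_1$ and $-w\nabla\ell$ into two parts, by changing the dual argument first and the primal argument second. Call the primal parts $p_1,p_3,p_5$ and the dual parts $p_2,p_4,p_6$, so that $q_{k+1}=(p_1+p_2,\ p_3+p_4+p_5+p_6)$. As in Remark~\ref{rem:I}, the test of that algorithm implies
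\begin{equation}\label{eq:test2}
\Lambda_k+\frac{\frac12\|p_1\|^2+\|p_3\|^2+\|p_4\|^2}{\alpha_{k+1}}+\frac{\|p_2\|^2+\|p_5\|^2+\|p_6\|^2}{\beta_{k+1}}\le B_k(z_{k+1}).
\end{equation}
We obtain \cite[Theorem~4.2]{AH} with its learning term halved.

\begin{theorem}
Let Assumption~\ref{as:step}(i)--(ii) hold, and let \eqref{eq:test2} hold for all $k\ge0$. If $w\le L_\ell$ on a nonempty set $\bar Z\subseteq Z$, then for every $K\ge1$,
\[
\mathcal G_{\bar Z}(\bar z_K)\le\frac1{T_K}\sup_{z\in\bar Z}\Delta(z)+\frac{L_\ell}{T_K}\sum_{k=0}^{K-1}t_k(\ell_{k+1}-\ell^*).
\]
\end{theorem}

\begin{proof}
In \eqref{eq:test2}, the denominators of $\|p_1\|^2,\|p_2\|^2$ add up to $2\alpha_{k+1}+\beta_{k+1}\le2\kappa_{k+1}$, and those of $\|p_3\|^2,\dots,\|p_6\|^2$ add up to $2\kappa_{k+1}$. The Cauchy--Schwarz inequality in each block of $q_{k+1}$ therefore gives $\delta_k\le0$. Replacing $\ell_{k+1}$ by $\ell^*$ in $G_k(z)$ adds $(w-w_{k+1})(\ell_{k+1}-\ell^*)\le L_\ell(\ell_{k+1}-\ell^*)$. Now apply Lemma~\ref{lem:chain} and Jensen's inequality.
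\end{proof}

\section{Conclusion}

The gap bound for Learning-aware APD follows from the two inequalities \eqref{eq:A} and \eqref{eq:B} for a single sequence of dual vectors. The learning process and the step-size test enter only after these inequalities have been summed. For this reason, one argument serves all three methods of \cite{AH}.

\appendix

\section{Necessity of the Sign Condition}\label{app:ex}

We show that \eqref{eq:main} can fail if only Assumption~\ref{as:step}(ii) is dropped. Take Euclidean distances on $\mathcal X=\mathbb R^2$ and $\mathcal Y=\mathbb R$, and let
\[
f(x)=|x^{(2)}-2|,\qquad \Phi(x,y;\theta)=Lx^{(1)}y,\qquad L=8/5,\qquad \theta_k\equiv\theta^*,
\]
with $h$ the indicator function of $[0,\infty)$. Run the method of Remark~\ref{rem:I} with $\bar\tau=\gamma=1$, $c_\alpha=1.9$ and $c_\beta=0.1$. Unit steps give
\[
z_0=(0,0,1),\qquad z_1=(-L,1,1),\qquad z_k=(-L,2,0)\quad(k\ge2).
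\]
The test $E_k\le0$ reads $L^4/3.8\le(L^2+1)/2$ for $k=0$, which is true. It reads $0\le\frac12-\frac12$ for $k=1$, and $0\le0$ afterwards. Thus every unit step is accepted.

Let $\bar Z$ be the segment joining the saddle point $(0,2,0)$ to $z'=(-L,1,0)$, and let $K=1$. The right-hand side of \eqref{eq:main} is $\sup_{\bar Z}\Delta=\max\{2.5,\,2.28\}=2.5$. The comparison point $z'$ gives $\mathcal G_{\bar Z}(\bar z_1)\ge L^2=2.56$.

\end{document}
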